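# The Exact Price of Invariant Noise Handling in Comparison-Based Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison-based algorithm facing noise evaluates two solutions $K$ times each and estimates their order. Sign averaging does this in a way that is invariant under strictly increasing transformations of the objective function. We ask how reliable any invariant estimate can be. For additive symmetric unimodal noise, we prove that the best worst-case error exponent tends to exactly one quarter of that of an oracle as the comparison becomes hard. No invariant estimate does better under stable noise, even if it is tailored to the noise. A single tuning-free estimate, the *excess median*, attains this fraction for every symmetric unimodal noise. We also determine the sharp rate for skewed unimodal noise. For all symmetric stable laws, the excess median needs $O(H^{-2}\log^2(2/H))$ samples, where $H$ is the Hellinger distance between the two distributions. Sign averaging can need a number of order $H^{-8}$.

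## I. Introduction

Evolution strategies and other comparison-based algorithms use the objective function only through the order of its values. Their behavior is therefore unchanged by a strictly increasing transformation of that function. Under noise, the order of two solutions has to be estimated from repeated evaluations, and the usual estimate, the comparison of sample means, destroys this invariance.

Morinaga and Akimoto [1] measured noise-handling techniques by the *order estimation probability* (OEP). They proved that explicit averaging is useless or harmful for symmetric stable noise without a mean; see also Doerr and Sutton [2]. They proposed *sign averaging*, a majority vote over $K$ paired comparisons, which is invariant and has an exponentially small error probability. Their analysis does not say whether the exponent is good, or what invariance allows at best.

The classical theory of rank tests suggests that invariance is nearly free. Rank tests have high Pitman efficiency [3], [4], and Hájek [5] proved that ranks attain the best Bahadur slope for testing whether two distributions are equal. Order estimation is a different problem, because both kinds of error must be exponentially unlikely. Its natural criterion is the error exponent, as in ordinal optimization [6]. Following the competitive minimax approach of Feder and Merhav [7], we compare this exponent with that of an oracle.

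The closest results on adapting to unknown noise concern location estimation. Compton and Valiant [8] attain the Hellinger benchmark up to logarithmic factors for mixtures of a bounded number of symmetric log-concave densities. They also show that this is impossible, uniformly at finite sample sizes, for all symmetric unimodal densities. Wang and Gao [9] attain the benchmark up to constants for symmetric unimodal densities with a monotone hazard rate. These estimators use the numerical values, do not identify a sharp constant, and assume classes that exclude the non-Gaussian stable laws.

We study two questions. 1) How much of the oracle's error exponent must an invariant estimate lose? 2) Can one invariant estimate reach this limit without knowing the noise? Our contributions are as follows.

- In Section II, Proposition 1 shows that sign averaging, the rank-sum statistic and the comparison of sample medians can retain an arbitrarily small fraction of the oracle's exponent. Theorem 3 shows that no invariant estimate can guarantee more than one quarter.
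- In Section III, we introduce the excess median. Theorem 5 bounds its OEP for every unimodal noise and matches Theorem 3, which yields the exact constant in Corollary 6. Theorem 7 gives a nearly optimal sample size for all symmetric stable laws. Theorem 8 covers noise that depends on the solution.

The excess median draws on rank tests with estimated scores [10], on multiscale and rank-based scans [11], [12], and on the usual summation argument for penalized likelihoods [13]. To our knowledge, the estimate and the sharp constants are new.

## II. Analysis of Invariant Order Estimates

### A. Problem Statement

Fix two solutions $x_1,x_2$. We observe independent values $X_k=f(x_1;\epsilon_{1,k})$ and $Y_k=f(x_2;\epsilon_{2,k})$ for $k=1,\dots,K$. Their laws are $P$ and $Q$, with densities $p$ and $q$. Logarithms are natural.

**Assumption 1 (Additive unimodal noise).** We have $f(x;\epsilon)=h(x)+\xi$, where $\xi$ has a unimodal density $\varphi$ that does not depend on $x$. The gap $d=|h(x_1)-h(x_2)|$ is positive.

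Every stable law is unimodal [14]. The ground truth is $\eta=\operatorname{sign}(h(x_1)-h(x_2))$. In formulas we take $x_1$ to be the better point, so that $\eta=-1$.

Under Assumption 1 there is a *crossing point* $c$ with $p\ge q$ on $(-\infty,c)$ and $p\le q$ on $(c,\infty)$. Indeed, $p-q$ is nonnegative to the left of both modes, nonincreasing between them, and nonpositive to their right. Define

$$
\rho=\int\sqrt{pq},\qquad H^2=1-\rho,
$$

$$
H_+^2=\int_{-\infty}^c(\sqrt p-\sqrt q)^2,\qquad H_-^2=\int_c^\infty(\sqrt p-\sqrt q)^2,\qquad M=\min\{H_+^2,H_-^2\}.
$$

Then $H_+^2+H_-^2=2H^2$ and $M>0$. For symmetric noise, we take $c$ to be the midpoint of the two centers, and $M=H^2$.

**Definition 1 (Invariant order estimate).** An order estimate $\widehat\eta$ assigns, for every $K$, a possibly randomized value in $\{-1,0,1\}$ to the $2K$ observations. It is *invariant* if applying one strictly increasing map to all observations does not change it, that is, if it depends on them only through their ranks. Its OEP is $\Pr[\widehat\eta=\eta]$.

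**Definition 2 (Error exponent).** Let $e_K$ be the larger of the two values of $1-\mathrm{OEP}$ obtained when the better point is presented first and when it is presented second. The error exponent is

$$
E(\widehat\eta)=\liminf_{K\to\infty}-\tfrac1K\log e_K .
$$

Our benchmark is an oracle that knows both densities but not which point has which. By Chernoff's theorem [15], its exponent is

$$
E^*=-\min_{0\le s\le1}\log\Big(\int p^sq^{1-s}\int q^sp^{1-s}\Big)=-2\log\rho ,
$$

where convexity and symmetry place the minimum at $s=1/2$. No estimate exceeds $E^*$. We call $E/E^*$ the *efficiency*. Its reciprocal is the factor by which $K$ must grow to match the oracle at high confidence.

Resampling is most expensive for hard comparisons, meaning $H\to0$. In that limit $E^*\sim2H^2$.

### B. Existing Techniques

The worst case already occurs among the noise models of [1].

**Definition 3 (Stable test family).** For $\tau\in(0,1/2)$ and $\alpha\in(0,1)$, let $\xi\sim\mathbf S(\alpha,0,1,0)$, with characteristic function $e^{-|t|^\alpha}$, and let $d=2(\log(1/\tau))^{-1/\alpha}$.

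For small $\alpha$, a fraction $\tau$ of the evaluations is almost exact on the scale of $d$. The others are spread too widely to be informative.

**Proposition 1 (Existing techniques).** In the stable test family, explicit averaging has $E=0$. As $\alpha\to0$, we have $H^2\to\tau$, and the following hold.

1. Sign averaging, $\operatorname{sign}\sum_k\operatorname{sign}(X_k-Y_k)$, has $E\to-\frac12\log(1-\tau^4)$. It needs $K\ge(1-o(1))/(8\tau^4)$ to reach an OEP of $3/4$.
2. The rank-sum estimate, $\operatorname{sign}\sum_{k,l}\operatorname{sign}(X_k-Y_l)$, has $\limsup E\le16\tau^4$ if $\tau\le1/20$.
3. The comparison of the two sample medians has $\limsup E\le-\log(1-\tau^2)$.

The proof is in Appendix B. Since $E^*\approx2\tau$, all these techniques have worst-case efficiency zero. Using all $K^2$ pairs does not repair sign averaging.

### C. Limit of Invariant Estimates

An invariant estimate has no basis for a decision when the pattern of ranks looks the same from both ends. The next lemma quantifies how often this happens. We write $E(\widehat\eta;\xi)$ to display the noise, keeping the gap fixed.

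**Lemma 2 (Reversible patterns).** Let $I_1<I_2<I_3<I_4<I_5$ be disjoint intervals. For $i=1,5$, suppose that $p\ge a_iw_i$ and $q\ge b_iw_i$ on $I_i$, where $w_i$ is a probability density on $I_i$ and $a_i,b_i\ge0$. If all four constants vanish, $I_1$ and $I_5$ may be omitted. Under Assumption 1, every invariant estimate satisfies

$$
\min\{E(\widehat\eta;\xi),E(\widehat\eta;-\xi)\}\le-\log\big(P(I_3)+2\sqrt{a_1a_5}\big)-\log\big(2\sqrt{Q(I_2)Q(I_4)}+2\sqrt{b_1b_5}\big).
$$

**Theorem 3 (Limit of invariant estimates).**

1. In the stable test family, with the supremum taken over all invariant estimates,
$$
\limsup_{\alpha\to0}\ \sup_{\widehat\eta}E(\widehat\eta)\le-2\log\Big(\tau+\sqrt{(1-\tau)(1-3\tau/2)}\Big)=\frac\tau2+O(\tau^2).
$$
2. For every $\kappa>1$ and $\varepsilon>0$, there are a unimodal noise $\xi$ and a gap with $M\le\varepsilon$ and $|H_+^2/H_-^2-\kappa|\le\varepsilon$ such that every invariant estimate satisfies
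$$
\min\{E(\widehat\eta;\xi),E(\widehat\eta;-\xi)\}\le(\tfrac12+\varepsilon)M .
$$

The proofs are in Appendices C and D. The theorem has two consequences.

- The first bound is asymptotically $E^*/4$, and it holds even if the estimate knows $\alpha$ and $d$. In the test family, the accurate evaluations form a run of $X$'s followed by a run of $Y$'s. With probability about $e^{-K\tau/2}$, the run of $Y$'s has half its usual length and an equally long run forms by accident on the other side. The values would reveal which run is genuine, but the ranks do not.
- If the direction of skewness is unknown, only the weaker side of the crossing point counts. The efficiency in the second part is at most about $1/(2\kappa+2)$. A positive worst-case efficiency is therefore impossible over all unimodal noise.

## III. Excess Median

### A. Definition

Sort the $N=2K$ observations and record their origins as a word $\omega_1\cdots\omega_N$ in the letters $\mathsf X$ and $\mathsf Y$. We locate the evidence that each letter is overrepresented, and then compare the two locations.

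A *block* is a set of consecutive positions. The *gain* of a block with $m$ letters $\mathsf X$ and $n$ letters $\mathsf Y$ is

$$
g(m,n)=\sup_{1/2\le w<1}\big[m\log(2w)+n\log(2(1-w))\big]. \tag{1}
$$

It equals $m\log\frac{2m}{m+n}+n\log\frac{2n}{m+n}$ if $m>n$, and $0$ otherwise. The *score* of a block $B$ is

$$
S_X(B)=\max\sum_{j}\big(g(B_j)-3\log N\big).
$$

The maximum is over families of disjoint nonempty blocks $B_j\subseteq B$, and the empty family has value $0$. Define $S_Y$ by exchanging the letters.

**Definition 4 (Excess median).** For $t=0,\dots,N$, let

$$
s_X(t)=\operatorname{sign}\big(S_X([1,t])-S_X([t+1,N])\big),
$$

and define $s_Y(t)$ likewise. The excess-median estimate is

$$
\widehat\eta^{\mathrm{EM}}=\operatorname{sign}\sum_{t=0}^N\big(s_Y(t)-s_X(t)\big).
$$

The function $s_X$ is nondecreasing. It changes sign at the position that divides the evidence for an excess of $\mathsf X$ into two equal parts. The estimate prefers the point for which this position is lower.

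The estimate is invariant, and it changes sign when the points are exchanged. All prefix and suffix scores can be computed by dynamic programming in $O(K^2)$ operations. An output of $0$ counts as an error below, so any tie-breaking rule preserves our guarantees.

### B. OEP

The penalty $3\log N$ keeps the score small where a letter is not in excess. Write $L_w(\mathsf X)=2w$ and $L_w(\mathsf Y)=2(1-w)$.

**Lemma 4 (Control of the score).** Suppose that the letters in a fixed block $B$ are independent, with $\Pr[\omega_i=\mathsf X]=\pi_i$. Let $\Lambda=\prod_{i\in B}L_{\max\{\pi_i,1/2\}}(\omega_i)$. Then

$$
\mathbb E\big[e^{S_X(B)}/\Lambda\big]\le e .
$$

In particular, $\mathbb E\,e^{S_X(B)}\le e$ if all $\pi_i\le1/2$.

The proof is in Appendix E. For $J\ge1$, take the supremum of

$$
\sum_j\big(\sqrt{P(I_j)}-\sqrt{Q(I_j)}\big)^2
$$

over families of at most $J$ disjoint intervals in $(-\infty,c)$. Take the same supremum in $(c,\infty)$, and let $M_J$ be the smaller of the two.

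**Theorem 5 (OEP of the excess median).** Under Assumption 1, for all $K,J\ge1$,

$$
\Pr[\widehat\eta^{\mathrm{EM}}\ne\eta]\le4e\sqrt K\,(2K)^{3J}\Big(1-\frac{M_J}4\Big)^{2K}. \tag{2}
$$

Consequently,

$$
E(\widehat\eta^{\mathrm{EM}})\ge-2\log(1-M/4)\ge M/2 .
$$

The proof is in Appendix F. The estimate does not depend on $J$, so (2) holds with the best $J$ for the noise at hand. No moment or smoothness condition is needed. By Theorem 3, the constant $1/2$ cannot be increased for any ratio $H_+^2/H_-^2$. For symmetric noise, we obtain the answer to both of our questions.

**Corollary 6 (Price of invariance).** For every symmetric unimodal noise and every gap with $\rho>0$,

$$
\frac{E(\widehat\eta^{\mathrm{EM}})}{E^*}\ge\max\Big\{\frac{\log(1-H^2/4)}{\log(1-H^2)},\ \frac1{12}\Big\}.
$$

Moreover, with $\widehat\eta$ ranging over invariant estimates and $\varphi$ over symmetric unimodal densities,

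$$
\lim_{\varepsilon\to0}\ \sup_{\widehat\eta}\ \inf_{(\varphi,d):\,H^2\le\varepsilon}\ \frac{E(\widehat\eta)}{E^*}=\frac14 .
$$

The limit is unchanged if the supremum and infimum are exchanged, or if $\varphi$ is restricted to symmetric stable densities.

The proof is in Appendix G. Thus, once invariance is required, not knowing the noise causes no further loss in the worst case.

### C. Sample Size

An exponent for fixed noise does not say how large $K$ must be. We next give a uniform bound for scale mixtures of centered normal laws. This class contains all symmetric stable laws [17], as well as the Student and Laplace laws.

**Theorem 7 (Sufficient sample size).** There is an absolute constant $C$ with the following property. Under Assumption 1, let $\xi$ be a scale mixture of centered normal laws. For every gap, every $K$ and every $\varepsilon\in(0,1)$,

$$
\Pr[\widehat\eta^{\mathrm{EM}}\ne\eta]\le\exp\Big(-\frac{1-\varepsilon}2KH^2+\frac C\varepsilon\log\frac2{\varepsilon H}\,\log(2K)\Big).
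$$

In particular, for $\zeta\in(0,1)$, the OEP is at least $1-\zeta$ whenever

$$
K\ge CH^{-2}\big(\log^2(2/H)+\log(1/\zeta)\big).
$$

The proof is in Appendix H. The standard two-point bound gives $e_K\ge\rho^{4K}/4$ for every estimate, invariant or not. Hence order $H^{-2}\log(1/\zeta)$ samples are necessary when $H^2\le1/2$ and $\zeta\le1/8$. By Proposition 1, sign averaging can require order $H^{-8}$ samples on the same class.

### D. Noise That Depends on the Solution

The model $f(x;\epsilon)=h(x)+\sum_mg_m(x)\epsilon_m$ of [1] allows the scale of the noise to depend on $x$. The densities may then cross more than once. Nevertheless, the excess median recovers the order of the medians.

**Theorem 8 (Unequal noise distributions).** Let $p$ and $q$ be any symmetric unimodal densities, with centers $a<b$. Then $\Pr[\widehat\eta^{\mathrm{EM}}\ne-1]$ decays exponentially in $K$.

The proof is in Appendix I. The theorem covers the model above for independent symmetric stable $\epsilon_m$ with a common index, provided that the noise does not vanish at either point.

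For a population, $\widehat\eta^{\mathrm{EM}}$ can replace sign averaging in the weighting scheme of [1], which does not require transitivity. A union bound over pairs then controls the probability of an incorrect ranking.

## IV. Discussion

### A. A Fixed Stability Parameter

The factor four is not confined to the limit $\alpha\to0$. Fix $\xi\sim\mathbf S(\alpha,0,1,0)$ with $\alpha\le1$, for example Cauchy noise. Center $P$ at $0$ and let $d\to\infty$. The density satisfies $\varphi(z)\asymp(1+|z|)^{-1-\alpha}$ [17].

Apply Lemma 2 with $I_2=(-\infty,-1]$, $I_3=(-1,1)$ and $I_4=[1,\infty)$. Since $Q(I_2)\asymp d^{-\alpha}$, every invariant estimate has $E\le\frac\alpha2\log d+O(1)$. Integrating the density bound gives $\rho=O(d^{-\alpha}\log d)$, so $E^*\ge(2\alpha-o(1))\log d$. The efficiency is again at most $1/4+o(1)$.

### B. Estimates That Use the Values

The oracle knows the two objective values as an unordered pair. An estimate without this knowledge must also distinguish $h(x_2)=h(x_1)+d$ from $h(x_2)=h(x_1)-d$.

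For symmetric noise, the Chernoff information of that problem is $-\log\rho_{2d}$, where $\rho_{2d}$ is the value of $\rho$ at gap $2d$. In the test family it tends to $-\log(1-\tau)$, by the argument in Appendix B. Such estimates therefore have worst-case efficiency at most $1/2$, and giving up invariance can improve the guarantee of Corollary 6 for hard comparisons by at most a factor of two. We do not know whether that improvement is attainable.

## V. Conclusion

For hard comparisons under symmetric unimodal noise, the best efficiency that an invariant order estimate can guarantee is exactly $1/4$. For general unimodal noise, the sharp guaranteed exponent is $M/2$. The excess median attains both without tuning, whereas sign averaging has worst-case efficiency zero.

Three limitations remain. First, the constant is exact in the limit of hard comparisons; over all gaps, we place the best guaranteed efficiency between $1/12$ and $1/4$. Second, Theorem 8 does not assert an optimal exponent. Third, this study is theoretical. The penalty $3\log N$ was chosen to simplify the proofs and will often produce ties for small $K$, so use within CMA-ES calls for experiments.

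## Appendix

### A. Preliminaries

We use three standard facts.

**(F1) Change of measure.** Suppose that $D=\mathrm{KL}(\mu\|P)+\mathrm{KL}(\nu\|Q)$ is finite. Suppose also that events $A_K$ have probability at least $1/2$ under $\mu^K\otimes\nu^K$ along a sequence of $K$. Along that sequence, their probability under $P^K\otimes Q^K$ is at least $e^{-KD-o(K)}$. To see this, intersect $A_K$ with the event that the log-likelihood ratio is at most $K(D+\varepsilon)$, and use the law of large numbers.

**(F2) Interval approximation.** Let $F$ be continuous on $[0,\infty)^2$ and homogeneous of degree one. Take refining finite interval partitions of a half-line that generate its Borel sets. Then

$$
\sum_IF(P(I),Q(I))\to\int F(p,q),
$$

with the integral over that half-line. Indeed, the sum is $\int F(\pi_n,1-\pi_n)\,d(P+Q)$, where $\pi_n$ is a bounded martingale converging to $p/(p+q)$.

**(F3) Small stability parameter** (Cressie [16]). If $\xi\sim\mathbf S(\alpha,0,1,0)$, then $\Pr[|\xi|^\alpha\le s]\to e^{-1/s}$ as $\alpha\to0$, for every $s>0$. The limit is a continuous distribution function, so the convergence is uniform. In the test family, with $\delta=d/2$, it follows that

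$$
\Pr[|\xi|\le k\delta]\to\tau\qquad\text{for every fixed }k>0. \tag{3}
$$

### B. Proof of Proposition 1

For $\alpha<1$, the OEP of explicit averaging does not increase with $K$ [1], so $E=0$.

Center $P$ at $-\delta$ and $Q$ at $\delta$. Their total variation distance is $V=\Pr[|\xi|\le\delta]\to\tau$, and $H^2\le V$. For $I=(-2\delta,0]$, (3) gives $P(I)\to\tau$ and $Q(I)\to0$. By symmetry and the Cauchy–Schwarz inequality,

$$
H^2=H_+^2\ge\big(\sqrt{P(I)}-\sqrt{Q(I)}\big)^2\to\tau .
$$

Thus $H^2\to\tau$.

*Sign averaging.* Let $\theta=\Pr[X<Y]-\Pr[X>Y]=\Pr[|\xi-\xi'|<d]$, where $\xi'$ is an independent copy of $\xi$. Since $\xi-\xi'$ has the law of $2^{1/\alpha}\xi$, (F3) gives $\theta\to\tau^2$.

The number of correct votes is binomial with parameter $(1+\theta)/2$. Hence $E=-\frac12\log(1-\theta^2)$. Pinsker's inequality, applied against fair votes, bounds the OEP by $\frac12+\theta\sqrt{K/2}$. An OEP of $3/4$ therefore requires $K\ge1/(8\theta^2)$.

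*Rank sum.* Let $\psi(z)=2P((-\infty,z])-1$. Then $\mathbb E_Q\psi=\theta$ and $\mathbb E_P\psi^2=1/3$. For $\tau\le1/20$ and small $\alpha$,

$$
v:=\operatorname{Var}_Q\psi\ge\tfrac13-V-\theta^2\ge\tfrac14 .
$$

Define a probability measure $\nu$ by $d\nu/dQ=1-(2\theta/v)(\psi-\theta)$, which is positive. Since $\mathbb E_\nu\psi=-\theta$, the rank-sum estimate outputs $+1$ with probability tending to one under $P^K\otimes\nu^K$. Also,

$$
\mathrm{KL}(\nu\|Q)\le\chi^2(\nu\|Q)=4\theta^2/v\le16\theta^2 .
$$

The claim follows from (F1).

*Sample medians.* An error occurs if more than half of the $X_k$ are positive and more than half of the $Y_k$ are negative. These events are independent, and each has exponent $-\frac12\log(1-V^2)$. ∎

### C. Proof of Lemma 2

Put $w=(w_1+w_5)/2$. For $u,v\in[0,1]$, define

$$
\mu=uP(\cdot\mid I_3)+(1-u)w,\qquad
\nu=\tfrac v2Q(\cdot\mid I_2)+\tfrac v2Q(\cdot\mid I_4)+(1-v)w .
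$$

The assumed density bounds give

$$
\mathrm{KL}(\mu\|P)\le u\log\frac u{P(I_3)}+(1-u)\log\frac{1-u}{2\sqrt{a_1a_5}},
$$

$$
\mathrm{KL}(\nu\|Q)\le v\log\frac v{2\sqrt{Q(I_2)Q(I_4)}}+(1-v)\log\frac{1-v}{2\sqrt{b_1b_5}} .
$$

The minimum over $u$ of $u\log(u/A)+(1-u)\log((1-u)/B)$ is $-\log(A+B)$. For the minimizing $u$ and $v$, the sum of the two divergences is therefore at most the bound in the lemma. We may assume that this bound is finite.

Map each $I_j$ to $(j-\frac72,j-\frac52)$ using the distribution function of the component placed on $I_j$. This almost surely preserves the ranks of samples from $\mu$ and $\nu$, and it makes both laws symmetric about zero. Under $\mu^K\otimes\nu^K$, the data $(X,Y)$ and $(-X,-Y)$ thus have identically distributed ranks. Consequently, the events

$$
A=\{\widehat\eta(X,Y)\ne-1\},\qquad A'=\{\widehat\eta(-X,-Y)\ne+1\}
$$

have probabilities summing to at least one. One of them has probability at least $1/2$ for infinitely many $K$.

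Under $P^K\otimes Q^K$, the event $A$ is an error for noise $\xi$. The event $A'$ is an error for noise $-\xi$, with the same gap and the better point presented second. Apply (F1). ∎

### D. Proof of Theorem 3

*Part 1.* Center $P$ at $-\delta$ and $Q$ at $\delta$. By (3), $Q((-\infty,-2\delta])\to(1-\tau)/2>\tau/4$. For small $\alpha$, we can therefore choose $T$ such that $I_2=(-T,-2\delta]$ has $Q(I_2)=\tau/4$. Let

$$
I_1=(-\infty,-T],\qquad I_3=(-2\delta,0],\qquad I_4=(0,2\delta],\qquad I_5=(2\delta,\infty).
$$

We have $p\ge q$ on $I_1$ and $q\ge p$ on $I_5$. Take $w_1$ proportional to $q$ and $w_5$ proportional to $p$, with

$$
a_1=b_1=Q(I_1)\to\frac{1-\tau}2-\frac\tau4,\qquad a_5=b_5=P(I_5)\to\frac{1-\tau}2 .
$$

Moreover, $P(I_3)=Q(I_4)\to\tau$. Both arguments of the logarithms in Lemma 2 tend to

$$
\tau+\sqrt{(1-\tau)(1-3\tau/2)}=1-\tau/4+O(\tau^2).
$$

Since $-\xi$ has the law of $\xi$, the claim follows.

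*Part 2.* For small $r>0$, let $a=(1-r)/2$, and define $\beta>0$ by $a(1-e^{-\beta})=(\kappa-1)r$. For sufficiently small $s>0$, the density

$$
\varphi(z)=\begin{cases}as\,e^{sz},&z<0,\\ r/s,&0\le z<s,\\ a\beta\,e^{-\beta(z-s)},&z\ge s\end{cases}
$$

is unimodal. Let $P$ be the law of $\xi$ and $Q$ the law of $\xi+1$. Then $c=1$ is a crossing point. Take

$$
I_1=(-\infty,-T),\quad I_2=[-T,0),\quad I_3=[0,1),\quad I_4=[1,1+s),\quad I_5=[1+s,\infty),
$$

with $T$ chosen so that $Q(I_2)=r/4$.

We have $p=e^sq$ on $(-\infty,0)$ and $q=e^\beta p$ on $I_5$. We may thus take $a_i=P(I_i)$ and $b_i=Q(I_i)$ for $i=1,5$. As $s\to0$, the masses tend to the following values.

| | $I_1$ | $I_3$ | $I_4$ | $I_5$ |
|---|---|---|---|---|
| $P$ | $a-r/4$ | $\kappa r$ | $0$ | $a-(\kappa-1)r$ |
| $Q$ | $a-r/4$ | $0$ | $r$ | $a$ |

Hence $H_+^2\to\kappa r$ and $H_-^2\to r+a(1-e^{-\beta/2})^2=r+O_\kappa(r^2)$.

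By the identity $2\sqrt{xy}=x+y-(\sqrt x-\sqrt y)^2$, both arguments of the logarithms in Lemma 2 tend to $1-r/4+O_\kappa(r^2)$. The bound of the lemma thus tends to $r/2+O_\kappa(r^2)$. Choose $r$ small and then $s$ small. ∎

### E. Proof of Lemma 4

Write $\tilde\pi_i=\max\{\pi_i,1/2\}$. For every $w\in[1/2,1]$,

$$
\mathbb E\big[L_w(\omega_i)/L_{\tilde\pi_i}(\omega_i)\big]\le1. \tag{4}
$$

If $\pi_i\ge1/2$, the expectation is at most $w+(1-w)$. Otherwise it equals $1+(2\pi_i-1)(2w-1)$.

For a block of length $n$, the gain is attained at one of the values $w=\max\{m/n,1/2\}$ with $m=0,\dots,n$, where we allow $w=1$. Therefore $e^{S_X(B)}$ is bounded by the sum, over all families $B_1,\dots,B_j$ and all such choices of values, of

$$
N^{-3j}\prod_{i\in B}L_{w(i)}(\omega_i).
$$

Here $w(i)$ is the value chosen for the block containing $i$, and $w(i)=1/2$ outside the chosen blocks. By (4) and independence,

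$$
\mathbb E\big[e^{S_X(B)}/\Lambda\big]\le\prod_{B'}\Big(1+\frac{|B'|+1}{N^3}\Big)\le\exp\frac{N(N+1)(N+5)}{6N^3}\le e .
$$

The product is over all nonempty blocks in $[1,N]$, and the last inequality uses $N\ge2$. ∎

### F. Proof of Theorem 5

**Reduction to one cut.** Suppose that some $t_0$ satisfies

$$
s_X(t_0)=1,\qquad s_Y(t_0)=-1. \tag{5}
$$

By monotonicity, $s_X(t)=1$ for $t\ge t_0$ and $s_Y(t)=-1$ for $t\le t_0$. Thus $s_Y\le s_X$ everywhere, with strict inequality at $t_0$, and $\widehat\eta^{\mathrm{EM}}=-1$.

We take $t_0$ to be the number of observations below $c$. Write $S^L=S_X([1,t_0])$ and $S^R=S_X([t_0+1,N])$.

**Random allocation.** Consider $N$ independent pairs $(\ell_i,Z_i)$. The letter $\ell_i$ is chosen by a fair coin, and $Z_i$ is drawn from $P$ or $Q$ accordingly. Conditioning on exactly $K$ letters $\mathsf X$ gives the original model. That event has probability

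$$
\binom{2K}K4^{-K}\ge\frac1{2\sqrt K}.
$$

It therefore suffices to work under random allocation and multiply the resulting probabilities by $2\sqrt K$.

Given all the $Z_i$, the letters are independent, and $\ell_i=\mathsf X$ with probability $\pi(Z_i)$, where $\pi=p/(p+q)$. The scores $S^L$ and $S^R$ are conditionally independent. Since $\pi\le1/2$ above $c$, Lemma 4 gives

$$
\Pr[S^L\le S^R]\le\mathbb E\,e^{S^R-S^L}\le e\,\mathbb E\,e^{-S^L}. \tag{6}
$$

**The left score.** Fix at most $J$ disjoint intervals $I_j\subset(-\infty,c)$ and numbers $w_j\in[1/2,1)$. The observations in each $I_j$ form a block, so (1) gives

$$
S^L\ge\sum_j\sum_{i:\,Z_i\in I_j}\log L_{w_j}(\ell_i)-3J\log N. \tag{7}
$$

Write $P_j=P(I_j)$ and $Q_j=Q(I_j)$, so that $P_j\ge Q_j$. We may omit intervals with $P_j=0$. Independence of the pairs yields

$$
\mathbb E\,e^{-S^L}\le N^{3J}\Big(1+\sum_j\Big[\frac{P_j}{4w_j}+\frac{Q_j}{4(1-w_j)}-\frac{P_j+Q_j}2\Big]\Big)^N .
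$$

Choose $w_j=\sqrt{P_j}/(\sqrt{P_j}+\sqrt{Q_j})$, or let $w_j\to1$ if $Q_j=0$. The bracket becomes $-\frac14(\sqrt{P_j}-\sqrt{Q_j})^2$. Optimizing over the intervals and using (6), we get

$$
\Pr[s_X(t_0)\ne1]\le e\,N^{3J}(1-M_J/4)^N .
$$

Exchanging the letters and the two sides gives the same bound for $\Pr[s_Y(t_0)\ne-1]$. Adding the bounds and multiplying by $2\sqrt K$ proves (2).

Finally, $M_J\le M$ by the Cauchy–Schwarz inequality, and $M_J\to M$ by (F2). Let $K\to\infty$ in (2), and then let $J\to\infty$. ∎

### G. Proof of Corollary 6

The first bound is Theorem 5 with $M=H^2$, and it tends to $1/4$ as $H\to0$. For the opposite inequality, use Theorem 3(1) with $\tau=\varepsilon/2$ and small $\alpha$. That theorem uses stable noise and lets the estimate depend on the noise, so it covers all the stated versions of the limit.

It remains to prove the bound $1/12$. With $L=\log(1/\rho)$, we must show that $E\ge L/6$.

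*Case $L\le3.2$.* Theorem 5 gives $E\ge-2\log((3+e^{-L})/4)$. This function is concave in $L$ and vanishes at $0$. At $L=3.2$ it exceeds $0.548>3.2/6$. It is therefore at least $L/6$ on the whole range.

*Case $L>3.2$.* Let $n_X$ count the $X_k$ above $c$, and let $n_Y$ count the $Y_k$ below $c$. Their sum is binomial with $2K$ trials and parameter

$$
\sigma=\int_c^\infty p\le\int_c^\infty\sqrt{pq}=\rho/2 .
$$

Using the whole left block with $w=5/6$ gives

$$
S^L\ge(K-n_X)\log\tfrac53-n_Y\log3-3\log N,
$$

while $S^R\le n_X\log2$. If $n_X+n_Y\le2K/5$, then

$$
S^L-S^R\ge K\big(\log\tfrac53-\tfrac25\log\tfrac{10}3\big)-3\log N\ge0.029K-3\log N .
$$

This is positive for large $K$. The same argument applies to $S_Y$, so (5) holds. The binomial Chernoff bound now gives

$$
E\ge2\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac15)\,\|\,\mathrm{Ber}(\sigma)\big)\ge2\big(\tfrac15\log\tfrac2\rho-0.5005\big)\ge0.4L-0.724\ge L/6 ,
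$$

where $0.5005$ bounds the entropy of $\mathrm{Ber}(1/5)$. ∎

### H. Proof of Theorem 7

Center the laws at $\mp\delta$ with $\delta=d/2$, and put $\varepsilon'=\varepsilon/6$. By symmetry, it suffices to construct intervals in $(0,\infty)$. There, $q(z)=\varphi(z-\delta)\ge p(z)=\varphi(z+\delta)>0$. Set $y=1-\sqrt{p/q}\in[0,1)$, so that

$$
H^2=\int_0^\infty qy^2 .
$$

If $y\ge y_0$ on an interval $I$, then $(\sqrt{Q(I)}-\sqrt{P(I)})^2\ge y_0^2Q(I)$. Hence, if $y$ varies by a factor of at most $(1+\varepsilon')^2$ on $I$,

$$
\big(\sqrt{Q(I)}-\sqrt{P(I)}\big)^2\ge(1+\varepsilon')^{-4}\int_Iqy^2. \tag{8}
$$

**Negligible regions.** The set $\{y<\sqrt{\varepsilon'}H\}$ contributes at most $\varepsilon'H^2$ to the integral. Let $R=1+1/(\varepsilon'H^2)$. Unimodality gives $z\varphi(z)\le1/2$ for $z>0$, so

$$
\int_{R\delta}^\infty qy^2\le\int_{R\delta}^\infty(q-p)\le2\delta\,\varphi((R-1)\delta)\le\frac1{R-1}=\varepsilon'H^2 .
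$$

**Monotonicity.** On $(0,\delta)$, the function $y$ is nondecreasing by unimodality. We claim that $y(z)/z$ is nonincreasing on $(\delta,\infty)$.

Write $\varphi(z)=\Phi(z^2)$. As a mixture of decreasing exponentials, $\Phi$ is log-convex. The quantity

$$
\frac{\log(q(z)/p(z))}{4\delta z}
$$

is minus the slope of $\log\Phi$ over $[(z-\delta)^2,(z+\delta)^2]$. Both endpoints increase with $z>\delta$, so this quantity is nonincreasing. Now $y=1-\exp(-\frac12\log(q/p))$ is an increasing concave function of $\log(q/p)$ that vanishes at zero. The claim follows.

**Partition.** Use geometric grids of ratio $1+\varepsilon'$.

- Cut $(0,\delta)$ where $y$ crosses a grid on $[\sqrt{\varepsilon'}H,1]$.
- Cut $(\delta,R\delta)$ where $z/\delta$ crosses a grid on $[1,R]$, and also where $\delta y(z)/z$ crosses a grid on $[\sqrt{\varepsilon'}H/R,1]$.

Discard the parts on which $y$ or $\delta y/z$, respectively, lies below its grid. On those parts, $y<\sqrt{\varepsilon'}H$. By monotonicity, there remain

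$$
J=O\big(\varepsilon^{-1}\log(2/(\varepsilon H))\big)
$$

intervals, and (8) holds on each. Therefore

$$
M_J\ge(1+\varepsilon')^{-4}(1-2\varepsilon')H^2\ge(1-\varepsilon)H^2 .
$$

Substitution into (2) proves the first assertion. For the second, take $\varepsilon=1/2$ and use $\log(2K)\le2\sqrt{KH^2}+2\log(1/H)$, enlarging $C$ if necessary. ∎

### I. Proof of Theorem 8

Let $c=(a+b)/2$ and $\gamma(z)=g(p(z),q(z))$, where (1) is used for nonnegative real arguments. The function $g$ is continuous and homogeneous, nondecreasing in its first argument, and nonincreasing in its second. Also $0\le\gamma\le p\log2$, and $\gamma>0$ exactly where $p>q$. Put

$$
\Gamma_L=\int_{-\infty}^c\gamma,\qquad\Gamma_R=\int_c^\infty\gamma .
$$

**We first show that $\Gamma_L>\Gamma_R$.** For $z_0\in\{a,c\}$ and $s>0$, symmetry and unimodality give

$$
p(z_0-s)\ge p(z_0+s),\qquad q(z_0-s)\le q(z_0+s).
$$

Hence $\gamma(z_0-s)\ge\gamma(z_0+s)$. Moreover,

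$$
\Gamma_L-\Gamma_R=\int_0^\infty[\gamma(c-s)-\gamma(c+s)]\,ds=\int_0^\infty[\gamma(a-s)-\gamma(a+s)]\,ds+2\int_a^c\gamma .
$$

If this were zero, $\gamma$ would be almost everywhere symmetric about both $a$ and $c$. It would then be periodic and integrable, and hence zero. This would force $p\le q$, and so $p=q$, almost everywhere, contradicting $a<b$.

**Concentration.** Choose $0<4\varepsilon<\Gamma_L-\Gamma_R$. Use the random allocation and the notation $t_0,S^L,S^R$ of Appendix F.

By (F2), there are finitely many disjoint intervals below $c$ and numbers $w_j\in[1/2,1)$ for which the double sum in (7) has mean greater than $K(\Gamma_L-\varepsilon)$. It is a sum of $N$ bounded i.i.d. terms. By Hoeffding's inequality, $S^L>K(\Gamma_L-2\varepsilon)$ except with exponentially small probability.

For the right block, apply Lemma 4 conditionally on the $Z_i$. Markov's inequality gives

$$
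\Pr[S^R>\log\Lambda+\varepsilon K]\le e^{1-\varepsilon K}.
$$

Here

$$
\log\Lambda=\sum_{i=1}^N\mathbf 1\{Z_i>c\}\log L_{\max\{\pi(Z_i),1/2\}}(\ell_i).
$$

The terms are i.i.d., bounded above by $\log2$, and have mean $\Gamma_R/2$. The Chernoff bound therefore gives $\log\Lambda\le K(\Gamma_R+\varepsilon)$ except with exponentially small probability.

Thus $s_X(t_0)=1$ except with exponentially small probability. Reflecting the line and exchanging the letters gives the same conclusion for $s_Y(t_0)=-1$. The factor $2\sqrt K$ from the conditioning does not affect exponential decay, and (5) completes the proof. ∎
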